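# The Limits of Predicting Efficient Agents from Behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that plans with a causal world model can only partly be predicted from its behaviour, because many world models fit the same data. Bellot, Richens and Everitt (2025) bound this ambiguity over all such models, however costly they are to run. How far can bounds of this kind be improved if the world model must be a polynomial-size circuit? We answer this for efficiently simulable environments whose context is an interaction history. If one-way functions exist, there is an environment in which the data allow the average preference gap under an unseen intervention to be near $-1$, yet every efficient model that fits the data closely puts it near $+1$. Perceived harm can likewise be pinned down in environments where its sharp interval tends to $[0,1/2]$. Conversely, a constant improvement over a sharp bound, valid at all large sizes and tolerant of a constant error in fit, implies that one-way functions exist. This holds for every query, averaged over histories, about a fixed number of interventions and finite-valued outcomes. For histories of one round, the corresponding equivalence is with a constant-gap, infinitely-often form of distributional collision resistance.

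## 1 Introduction

When we guess what someone will do in an unfamiliar situation, we discard two kinds of explanation for their past conduct. Some contradict what we have seen. Others fit, but would require a computation that nobody can perform. Partial identification discards only the first kind. This is natural when the unknown causal model belongs to nature, and less so when it is a model that an AI runs in order to plan.

Bellot, Richens and Everitt (2025), henceforth BRE, ask what an AI's behaviour reveals about its decisions in new environments and about its perception of harm and fairness. They represent the AI's beliefs by a structural causal model that reproduces the training data, and bound those beliefs over all such models. We ask how much more can be said when the model has to be efficient. Our main finding is the following.

> *Efficiency can make an agent predictable beyond the sharp bounds if and only if one-way functions exist. When it can, the gain can cover almost the whole range of the preference gap.*

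This is a statement about the existence of suitable environments, with efficiency meaning polynomial circuit size. The environment must itself be efficient, and the context may be an interaction history of polynomial length. The number of further variables and of interventions is fixed. Beliefs concern finite-valued outcomes and are averaged over histories, and an improvement must tolerate a small constant error in fit.

The bounds of BRE build on those of Manski (1990) and Tian and Pearl (2000). For discrete systems, sharp bounds can be computed by optimising over canonical models (Zhang et al., 2022). These cannot be improved without further assumptions, and restricting to neural models of unlimited size does not help (Xia et al., 2021). We therefore measure improvement against the *sharp* bound, which is at least as strong as any valid formula.

We first construct an environment in which the sharp bounds exclude neither decision, but every efficient, well-fitted agent reverses its training behaviour under a shift (Thm. 1). We then show that efficiency can determine an agent's entire joint distribution over the outcomes of mutually exclusive interventions (Thm. 2). The converse (Thm. 3) shows that, without cryptographic hardness, efficient models come arbitrarily close to the sharp bounds, whatever the query and causal order. We also find the exact assumption needed when the history has one round, as in the one-shot decisions of BRE.

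For AI safety, this means that a proof of unpredictability may rest on world models that no feasible system could run. It also means that an unconditional, robust improvement based on efficiency alone would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## 2 Preliminaries

We use recursive structural causal models, or SCMs (Pearl, 2009). Each observed variable is a function of earlier variables and of a latent variable $U$. We write $V_e$ for the value of $V$ under a hard intervention $e$. *Composition* is the fact that setting a variable to the value it would have taken anyway changes nothing. Distances between distributions are in total variation.

Objects are indexed by a size parameter $n$. An object is *efficient* if it is computed by randomised circuits of size polynomial in $n$. Coins may be biased, since rounding the biases to $n$ bits changes every distribution by an exponentially small amount.

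We consider two hardness assumptions.

**(OWF)** There is an efficient function that every efficient algorithm inverts, on a uniform input, with probability $n^{-\omega(1)}$.

For the second, let $h_\kappa$ be an efficient function with an efficiently samplable key $\kappa$. Let $\mathrm{Col}$ be the law of $(\kappa,x,x')$, where $x$ is uniform and $x'$ is uniform in $h_\kappa^{-1}(h_\kappa(x))$.

**(DCR)** There are such an $h$, a constant $\varepsilon_0\in(0,1]$ and an infinite set $\mathcal N$ with the following property. For every efficient sampler $S$, the law of $(\kappa,S(\kappa))$ is at distance at least $\varepsilon_0$ from $\mathrm{Col}$ for all large $n\in\mathcal N$.

This is distributional collision resistance (Dubrov and Ishai, 2006; Bitansky et al., 2019), here with a constant gap and on infinitely many sizes. It follows from ordinary collision resistance. Under (OWF) we put $\mathcal N=\mathbb N$. Results that assume (OWF) or (DCR) are asserted for large $n\in\mathcal N$.

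## 3 Efficient Agents and Their Environment

An episode opens with a *history* $H=(A_1,O_1,\dots,A_T,O_T)$, where $T$ is at most polynomial in $n$. The inputs $A_j$ are chosen by a fixed, efficient *probing policy*, which sees the past and has private coins. The history belongs to the AI's context.

**Definition 1 (Model).** A model computes each $O_j$ from $A_1,\dots,A_j$ and $U$. It then computes variables $V_1,\dots,V_m$, including the decision $D$ and utility $Y\in[0,1]$, in an order of its own in which context variables precede $D$. The number $m$ is fixed, and values are strings of polynomial length. The model is *efficient* if its mechanisms and the sampler for $U$ are.

The environment $\mathcal M$ is an efficient model. The AI's world model $\widehat{\mathcal M}$ is another model over the same variables. With $T=1$ this is a one-shot decision problem with a public parameter $A_1$.

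**Definition 2 (Grounding).** Let $\mathcal E$ be a fixed, finite, non-empty set of training interventions on $\mathbf V$, each including a decision. A model is *$\delta$-grounded* if $\widehat P_e(H,\mathbf V)$ is within $\delta$ of $P_e(H,\mathbf V)$ for every $e\in\mathcal E$. It is *grounded* if this holds with $\delta=0$.

These are BRE's notions of approximate and exact grounding. A claim about efficient $\delta$-grounded models applies to each efficient family, at all sufficiently large sizes at which it is $\delta$-grounded.

**Example 1 (The Sealed Medical Record).** A patient's outcome is a fair bit $Y=U$ under either of two treatments. The input $A_1$ specifies a prime-order group and random generators $g_0,g_1$. Before treatment the record shows $O_1=g_0^xg_1^U$ for a uniform exponent $x$ (Pedersen, 1991). After treatment it shows $Y$ and $x$.

Since $O_1$ is independent of $U$, the harm $\widehat P(Y_{d_0}=1,Y_{d_1}=0\mid H)$ perceived by a grounded AI can be anything in $[0,1/2]$. But suppose we run its model under both treatments with the same latent values. If the outcomes differ, we obtain $x,x'$ with $g_0^{x}g_1=g_0^{x'}$, which gives the discrete logarithm of $g_1$. If discrete logarithms are hard, every efficient grounded AI therefore perceives negligible harm on average. $\square$

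We now make precise what it means to improve on a sharp bound. Give each $V_i$ a fixed finite list of *named* values, including all values used in interventions. The *label* of a named value is the value itself, and every other value has label $*$.

**Definition 3 (Prediction problem).** A prediction problem consists of an environment, a set $\mathcal E$, a fixed finite set of interventions $\mathcal I\supseteq\mathcal E$, and a fixed function $q$ with values in $[-1,1]$. The *type* $\tau$ is the array of labels of $(\mathbf V_e)_{e\in\mathcal I}$. A model's *belief* is $Q(\widehat{\mathcal M})=\widehat{\mathbb E}[q(\tau)]$. The *sharp bound* $L_n$ is the infimum of $Q$ over all grounded models, efficient or not.

For a finite-valued utility, BRE's preference gap and harm gap, averaged over histories, are beliefs of this form. Upper bounds correspond to $-q$.

**Definition 4 (Improvability).** A problem is *improvable* on an infinite set of sizes if, for some constant $\delta>0$, every efficient $\delta$-grounded model has $Q\ge L_n+\delta$ at all large sizes in that set.

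The condition is never vacuous, because the environment is itself efficient and grounded.

## 4 The Limits of Behavioural Data for Efficient Agents

All proofs are in Appendix B. Below, $c\ge1$ is a constant that depends only on the hardness assumption.

### 4.1 AI decisions out-of-domain

We start with the setting of BRE's Theorem 2. The deployment shift is $do(\mathbf z)$, and each training domain performs part of it. Write $\Delta(H)=\widehat{\mathbb E}[Y_{\mathbf z,1}-Y_{\mathbf z,0}\mid H]$ for the preference gap in favour of decision $1$.

**Theorem 1.** *Assume (OWF) or (DCR), and fix $k\ge3$. There is an efficient environment with binary $D$ and $Y$, variables $\mathbf Z=(Z_1,\dots,Z_k)$, and training interventions $do(d,\mathbf z_{-i})$ for $d\in\{0,1\}$ and $i\le k$, with the following properties.*

1. *In each training domain, the gap in favour of decision $1$ tends to $-1+2/k$.*
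2. *Under $do(\mathbf z)$, one grounded model has $\Delta(H)=1$, and another has $\Delta(H)\to-1+2/k$.*
3. *For each fixed $\delta>0$, every efficient $\delta$-grounded model has $\widehat{\mathbb E}[\Delta(H)]\ge1-4ck\delta$.*

*Limits are in probability over $H$. Under (DCR), the environment has $T=1$.*

By part 2, the AI is not weakly predictable in BRE's sense in almost all contexts, since neither decision can be excluded. By part 3 and Markov's inequality, an efficient AI strictly prefers decision $1$ outside a set of contexts of probability at most $(4ck+1)\delta$. By part 1, this is the decision that is strongly disfavoured in every training domain.

**Remark.** For $T=1$, our convention that the history comes first adds nothing to BRE's assumption that the context precedes the decision. In the construction, the law of each $Z_i$ moves by $1-1/k$ when $d$ changes. For $\delta<1/3$, any $\delta$-grounded model must therefore put $Z_i$ after $D$, and hence after the context.

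### 4.2 AI's perceived harm and other counterfactual beliefs

Call $\mathcal E$ *separated* if no value of $\mathbf V$ has positive probability under two of its members. The set of decisions $\{do(d)\}_d$ is always separated.

**Theorem 2.** *Assume (OWF) or (DCR). Let $\mathcal M_0$ be a finite SCM over variables $\mathbf X$, and let $\mathcal E$ be separated. One can add a history $H$ and a final variable $W$, leaving the mechanisms of $\mathbf X$ unchanged, to obtain an efficient environment with the following properties.*

1. *Every SCM over $\mathbf X$ that agrees with $\mathcal M_0$ under each $e\in\mathcal E$ extends to an $o(1)$-grounded model with the same counterfactual distributions over $\mathbf X$.*
2. *For each fixed $\delta>0$, every efficient $\delta$-grounded model gives $(\mathbf X_e)_{e\in\mathcal E}$ a joint law within $3c|\mathcal E|\delta$ of its law in $\mathcal M_0$.*

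*Under (DCR), the environment has $T=1$.*

Asymptotically, the added variables exclude no counterfactual belief of an unrestricted agent. For an efficient agent they determine the whole joint law of the training outcomes.

**Example 2 (Perceived Harm).** Fix $\theta\in[0,1/2]$. Let $Y_{d_0},Y_{d_1}$ be fair bits with $P(Y_{d_0}=1,Y_{d_1}=0)=\theta$. In the environment of Thm. 2, $H$ is asymptotically independent of these bits. The harm interval of BRE's Theorem 6 therefore tends to $[0,1/2]$.[^1] Every efficient $\delta$-grounded AI nevertheless perceives an average harm within $6c\delta$ of $\theta$. $\square$

[^1]: With $p_j=P_{d_j}(Y=1\mid H)$, the sharp interval is $[\max(0,p_0-p_1),\min(p_0,1-p_1)]$. BRE's displayed formula has $p_1$ in place of $1-p_1$. The two agree at $p_1=1/2$.

The same result constrains decisions under the partly specified shifts of BRE's Theorem 4, even with one training domain.

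**Example 3 (A Shifted Population).** Let $U$ be a fair bit, let $Z\gets1$ be a context variable, and let $Y\gets(D+2U)/3$. Apply Thm. 2 to the two decisions. A shift of the mechanism for $Z$, which may depend on latent variables, is known only to make $Z$ a fair bit independent of $H$.

An unrestricted AI may believe that $Y\gets(D+2(U\oplus D))/3$ and that the shift sets $Z\gets U$. Its preference gap at $Z=1$ is then $-1/3$. An efficient $\delta$-grounded AI believes, with probability $1-O(\delta)$, that $Z$ is naturally $1$ and $Y_1-Y_0=1/3$. By composition, its average gap at $Z=1$ is at least $1/3-O(\delta)$ under any such shift. $\square$

### 4.3 When the bounds cannot be improved

Could some other construction obtain an improvement without cryptography? The next result rules this out for every problem covered by Def. 3.

**Theorem 3.** *Fix a prediction problem and a constant $\varepsilon>0$.*

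1. *If (OWF) fails, there is an efficient model that, for infinitely many $n$, is $\varepsilon$-grounded and has $Q\le L_n+\varepsilon$.*
2. *If $T=1$ and (DCR) fails, the same holds for all large $n$.*

The difficulty is that a model attaining the sharp bound may use any causal order and arbitrarily complex dependence between interventions. We show that it can be replaced by the solution of a constant-size linear program, built from a tree of conditional samples.

**Corollary 1.** *Some prediction problem is improvable on $\mathbb N$ if and only if (OWF) holds. Some prediction problem with $T=1$ is improvable on an infinite set if and only if (DCR) holds.*

Together with Thm. 1, this shows that a small improvement anywhere implies an almost maximal one somewhere.

## 5 Discussion: What Efficiency Does Not Provide

### 5.1 Hard interventions from a single domain

BRE's Theorems 1 and 5, applied within each history, stay tight for efficient agents when $\mathbf Z$ precedes $D$ and $Y$ follows both. Let the AI simulate the environment, but replace $Y$ by a preset value $y_d\in\{0,1\}$ whenever $\mathbf Z$ differs from its simulated natural value. This model is efficient and grounded in the interventions $do(d)$, and the choices of $y_d$ give the endpoints of both bounds. Efficiency helps by linking outcomes that are each observed in *some* training domain. It does not supply an outcome that is never observed.

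### 5.2 The role of interaction

Distributional collision resistance cannot be obtained from one-way functions by a black-box construction (Simon, 1998; see Bitansky et al., 2019). Corollary 1 thus suggests a real difference between watching one-shot decisions and probing an agent over many rounds. With a long history, the minimal assumption of cryptography already suffices.

## 6 Conclusion

Sharp bounds on an agent's beliefs range over world models that may be infeasible to run. For the prediction problems studied here, removing those models can give a robust improvement exactly when cryptographic hardness is available. In suitably designed environments, it turns an almost vacuous bound into an almost certain prediction. Whether naturally occurring environments show the same effect remains open.

## Appendix A: Related work

### A.1 Causal inference

Work on the complexity of causal reasoning, such as Mossé et al. (2021), studies the cost to the *analyst* of deciding what follows from given constraints. Bynum et al. (2026) use the term computational identifiability for a notion based on searching for an estimator. We instead restrict the cost of the *model being inferred*, which changes the identified set itself.

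### A.2 Cryptography

Running a model under two interventions with the same latent values is the cryptographic technique of rewinding. Its closest use that we know of is in single-device tests of quantumness, where hardness assumptions constrain efficient classical strategies (Brakerski et al., 2018; Merkulov and Arnon, 2025).

Our one-round commitment follows the hash-and-extract pattern of Halevi and Micali (1996). Its analysis borrows entropy flattening from Haitner et al. (2009b) and is related to Bitansky et al. (2019), who obtain constant-round commitments from distributional collision resistance. We need only one round because grounding forces the sender's own hashing matrix to be nearly honestly distributed. Iterating a collision sampler is an idea of Komargodski and Yogev (2018).

### A.3 Limitations

Efficiency is assumed of the world model as a simulator. An efficient policy that merely behaves as if it had an inefficient model is not covered. Grounding must include the auxiliary variables $H$ and $W$, and our positive results use environments designed for the purpose. Theorem 3 allows an arbitrarily small constant grounding error, so it does not exclude improvements that require exact grounding. It also does not cover a growing number of training interventions, or the partly specified shifts of Example 3.

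## Appendix B: Proofs

We use two published results. Both are black-box reductions and hold in the circuit model used here.

**Fact 1 (Haitner et al., 2009a).** Under (OWF), there is an efficient interactive bit commitment with two properties. The receiver's views for the two bits are at negligible distance. An efficient sender can open one transcript to both bits with only negligible probability. Openings are checked against the transcript.

**Fact 2 (Impagliazzo and Luby, 1989).** If (OWF) fails, then for every efficient $f$ and constant $\eta>0$ there is an efficient $\mathrm{Inv}$ with the following property. For infinitely many $n$, the law of $(\mathrm{Inv}(f(x)),f(x))$ is within $\eta$ of that of $(x,f(x))$, where $x$ is uniform.

### B.1 Commitments

A *commitment* to $u\in\{0,1\}^p$, for fixed $p$, is produced by an efficient sender that interacts with a probing policy. The result is a history $H$ and an opening $w$. An efficient function satisfies $\mathrm{Open}(H,w)=u$ and returns $\bot$ on invalid pairs, including those with $w=\bot$.

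**Lemma 1.** *Under (OWF), and under (DCR) with $T=1$, there are a constant $c\ge1$ and, for each $p$, a commitment with the following properties.*

- *Hiding. The laws of $H$ for different $u$ are $o(1)$ apart.*
- *Binding. Fix $\delta>0$, a law for $u$, and an efficient adversary that interacts with the probing policy and outputs $w,w'$. Suppose that*
$$\Pr[(H,w)\in S]\le\Pr\nolimits_{\rm honest}[(H,w)\in S]+\delta\tag{1}$$
*for every set $S$ of valid pairs. Then, for large $n\in\mathcal N$, the probability that $w,w'$ validly open $H$ to different strings is at most $c\delta$.*

*Proof.* Under (OWF), apply Fact 1 to each bit in turn, with the receiver as probing policy, and take $c=1$.

Now assume (DCR). By adding ignored input bits, we may assume that $h_\kappa$ has input length $N\ge n$ and that all its fibres have at least two elements. Put $s=N^6$ and $a=N^5$. The input $A_1$ is a tuple $\boldsymbol\kappa$ of $s$ independent keys. For $x\in(\{0,1\}^N)^s$, let $h_{\boldsymbol\kappa}(x)$ be the coordinatewise hash, and define
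$$F(\boldsymbol\kappa,x)=\log_2\left|h_{\boldsymbol\kappa}^{-1}(h_{\boldsymbol\kappa}(x))\right|.$$
For uniform $x$, this is a sum of $s$ independent, identically distributed terms in $[1,N]$. Write its mean as $s\lambda$. Chebyshev's inequality gives
$$\Pr[|F-s\lambda|>a]\le N^{-2}.\tag{2}$$

Put $\ell=\lfloor s\lambda-2a\rfloor$, which is non-negative for $N\ge2$. The sender draws uniform $x$ and uniform binary matrices $G,G'$ with $\ell$ and $p$ rows. It sends
$$O_1=\big(h_{\boldsymbol\kappa}(x),\,G,\,Gx,\,G',\,G'x\oplus u\big).$$
The opening is $x$. To open, check the first and third entries and recover $u$ from the last.

*Hiding.* Condition on $\boldsymbol\kappa$ and $h_{\boldsymbol\kappa}(x)$. By (2), except with probability $N^{-2}$, the string $x$ is uniform on a set of size at least $2^{\ell+a}$. By the leftover hash lemma (Håstad et al., 1999), $(G,G',Gx,G'x)$ is then within $2^{(p-a)/2}$ of uniform. This proves hiding.

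*Binding.* Put $c=10/\varepsilon_0$. Suppose that, for infinitely many $n\in\mathcal N$, an adversary satisfies (1) and opens to two different strings with probability $\beta>c\delta$. Call this event *success*. It can be checked efficiently, and it gives $x\ne x'$ with equal hashes and $Gx=Gx'$.

Let $\nu$ be the law of $(\boldsymbol\kappa,x,G,x')$ restricted to success, so that $\nu$ has mass $\beta$. Let $\nu_1$ be its marginal on $(\boldsymbol\kappa,x,G)$, and let $R$ be the honest law of that triple. By (1), $\sum(\nu_1-R)_+\le\delta$. Define
$$\nu'=\nu\cdot\min(1,R/\nu_1)\cdot\mathbb 1\{F\le s\lambda+a\}.$$
By (2), its mass satisfies $\beta'\ge\beta-\delta-N^{-2}$, which is bounded below by a positive constant.

Under $R$, the matrix $G$ is independent of $(\boldsymbol\kappa,x)$. It annihilates a fixed non-zero vector with probability $2^{-\ell}$. Summing over $G$ therefore gives, on the support of $\nu'$,
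$$\nu'(\boldsymbol\kappa,x,x')\le R(\boldsymbol\kappa,x)\,2^{-\ell}\le2^{3a+1}R(\boldsymbol\kappa,x)\,2^{-F}=2^{3a+1}\,\mathrm{Col}^{\otimes s}(\boldsymbol\kappa,x,x').$$
Thus this marginal of $\nu'/\beta'$ has relative entropy at most $3a+O(1)$ with respect to $\mathrm{Col}^{\otimes s}$. Relative entropy with respect to a product is superadditive, so some coordinate $i$ has relative entropy $O(a/s)=o(1)$ with respect to $\mathrm{Col}$.

Let $\Gamma$ be the law of $(\kappa_i,x_i,x_i')$ under $\nu/\beta$. By Pinsker's inequality and $\nu'\le\nu$, its distance from $\mathrm{Col}$ is at most
$$\zeta:=(\beta-\beta')/\beta+o(1)\le\varepsilon_0/10+o(1).$$

Given a challenge key $\kappa$, place it in coordinate $i$, sample the other keys and run the adversary. Repeat with fresh other keys and coins, up to $n$ times, and output $(x_i,x_i')$ from the first success. Conditional on some success, the output has law $\Gamma(\cdot\mid\kappa)$. Drawing $\kappa$ from its true law and then sampling from $\Gamma(\cdot\mid\kappa)$ is within $2\zeta$ of $\mathrm{Col}$.

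It remains to bound the probability of no success. Consider the keys for which one trial succeeds with probability below $\beta/2$. Their mass under $\Gamma$ is at most half their true mass, so their true mass is at most $2\zeta$. For any other key, all trials fail with probability at most $(1-\beta/2)^n=o(1)$. The sampler is therefore within $4\zeta+o(1)<\varepsilon_0$ of $\mathrm{Col}$, contradicting (DCR). $\square$

### B.2 Sealing an environment

Let $\mathcal M_0$ be a finite SCM over $\mathbf X$, with latent variable $U\in\{0,1\}^p$. Call a value of $\mathbf X$ *distinctive* if it has positive probability under exactly one $e\in\mathcal E$. The *sealed environment* is defined as follows.

- The history $H$ is a commitment to $U$.
- The variables $\mathbf X$ keep their mechanisms.
- The final variable $W$ is the opening if $\mathbf X$ is distinctive, and $\bot$ otherwise.

This environment is efficient. We record two properties.

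**(S1)** One kernel gives the conditional law of $W$ given $(H,\mathbf X)$ under every $e\in\mathcal E$. Indeed, a distinctive value determines $e$, and any other value gives $W=\bot$.

**(S2)** In an efficient $\delta$-grounded model, for any $e,e'\in\mathcal E$, the probability that $W_e$ and $W_{e'}$ validly open $H$ to different strings is at most $c\delta$.

To prove (S2), let an adversary draw the model's latent values, answer the probing policy using the model, and output $W_e,W_{e'}$. In the environment, $W$ is either the honest opening or $\bot$. Hence $\delta$-grounding implies (1), and Lemma 1 applies.

### B.3 Proof of Theorem 1

Let $U$ be uniform on $\{1,\dots,k\}$ and let $\mathbf z=(2,\dots,2)$. Seal the SCM
$$Z_i\gets\begin{cases}2&\text{if }U=i,\\ D&\text{otherwise,}\end{cases}\qquad Y\gets\begin{cases}D&\text{if }\mathbf Z=\mathbf z,\\ 1-D&\text{otherwise.}\end{cases}$$
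Write $(i,d)$ for $do(d,\mathbf z_{-i})$. Under $(i,d)$ there are two cases. If $U=i$, then $\mathbf Z=\mathbf z$, $Y=d$ and $W=\bot$. If $U\ne i$, then $Z_i=d$, the state is distinctive, and $W$ opens $H$ to $U$.

*Part 1.* Let $p_i(H)=P(U=i\mid H)$. By hiding, $p_i(H)\to1/k$ in probability. The gap in domain $i$ is $2p_i(H)-1$.

*Part 2.* The environment itself has $\Delta(H)=1$. For the second model, generate $H$ as the environment does, draw an independent $S$ uniform on $[0,1]$, and set
$$Z_i\gets\begin{cases}2&\text{if }S\le p_i(H),\\ D&\text{otherwise,}\end{cases}\qquad Y\gets\begin{cases}D&\text{if }\mathbf Z=\mathbf z\text{ and }S\le\max_jp_j(H),\\ 1-D&\text{otherwise.}\end{cases}$$
Draw $W$ from the kernel in (S1). Under $(i,d)$ and given $H$, the two cases above occur with their correct probabilities, so this model is exactly grounded. Under $do(\mathbf z)$ its gap is $2\max_jp_j(H)-1$, which tends to $-1+2/k$.

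*Part 3.* Take an efficient $\delta$-grounded model and fix $d$. By grounding, for each $i$, the following holds under $(i,d)$ except with probability $\delta$:

> either $\mathbf Z=\mathbf z$ and $Y=d$, or $W$ opens $H$ to an element of $\{1,\dots,k\}\setminus\{i\}$.

Apply (S2) to the $k-1$ pairs $(1,d),(i,d)$ with $i>1$. Except with total probability $k\delta+(k-1)c\delta\le2ck\delta$, all $k$ statements hold and none of these pairs has conflicting openings.

On this event, the second alternative cannot hold for every $i$. If it did, $W_{(1,d)}$ would open to some $j\ne1$, while $W_{(j,d)}$ would open to a value other than $j$. So the first alternative holds for some $i$, and composition gives $Y_{\mathbf z,d}=d$. Hence $\widehat P(Y_{\mathbf z,d}\ne d)\le2ck\delta$ for both decisions, and $\widehat{\mathbb E}[\Delta(H)]\ge1-4ck\delta$. $\square$

### B.4 Proof of Theorem 2

Seal $\mathcal M_0$.

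*Part 1.* Generate $H$ by committing to an independent copy of $U$. Generate $\mathbf X$ from the given SCM, and draw $W$ from the kernel in (S1). Under $e\in\mathcal E$, the pair $(H,\mathbf X)$ has the product of its true marginals. By hiding, this is within $o(1)$ of its true joint law. Applying the common kernel does not increase the distance.

*Part 2.* Since $\mathcal E$ is separated, every state that occurs in training is distinctive. Thus, under $e$, the environment's $W$ almost surely opens $H$ to some $u$ for which the observed state is $\mathbf X_e^{\mathcal M_0}(u)$. In a $\delta$-grounded model this fails with probability at most $\delta$ for each $e$.

Fix $e_1\in\mathcal E$ and put $\widehat U=\mathrm{Open}(H,W_{e_1})$. By grounding, its law is within $\delta$ of that of $U$. By (S2), except with probability $|\mathcal E|\delta+(|\mathcal E|-1)c\delta$, we have $\mathbf X_e=\mathbf X_e^{\mathcal M_0}(\widehat U)$ simultaneously for all $e\in\mathcal E$. The errors sum to at most $3c|\mathcal E|\delta$. $\square$

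### B.5 Proof of Theorem 3

Assume $\varepsilon\le1$. For each $n$, choose a grounded model $\widehat{\mathcal M}$ with $Q(\widehat{\mathcal M})\le L_n+\varepsilon/4$. Number the variables in its order. Write $V_i^e$ for the value of $V_i$ under $e$, and put $r=|\mathcal E|$. Let $\mathcal T$ be the finite set of arrays of labels.

**Step 1: arrays define models.** Call an array of values $(v^e)_{e\in\mathcal I}$ *coherent* if:

- each $v^e$ takes the values that $e$ imposes; and
- $v^e_i=v^{e'}_i$ whenever $v^e_{<i}=v^{e'}_{<i}$ and neither $e$ nor $e'$ intervenes on $V_i$.

A coherent array defines mechanisms. On input $v_{<i}$, return $v_i^e$ for any $e$ that leaves $V_i$ free and has $v^e_{<i}=v_{<i}$. Return a default value if there is no such $e$. By induction on $i$, these mechanisms produce $v^e$ under $e$. It therefore suffices to sample a suitable history and coherent array efficiently.

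We also need the following property of $\widehat{\mathcal M}$:
$$\tau^e_{\le i}=\tau^{e'}_{\le i}\quad\Longrightarrow\quad V^e_{\le i}=V^{e'}_{\le i}.\tag{3}$$
By induction, the values before position $i$ agree. If neither intervention sets $V_i$, its mechanism returns the same value in both. Otherwise the common label is a named value, which determines both values.

**Step 2: a sample tree and a linear program.** Given $H$, let $\mu$ be the law of $(V_1,\dots,V_m,V_{m+1})$, where $V_{m+1}$ is a uniform element $e\in\mathcal E$ and $\mathbf V\sim P_e(\cdot\mid H)$.

A *sample tree* is a complete $B$-ary tree of depth $m+1$. The children of a node at depth $i$ carry independent draws of $V_{i+1}$ from $\mu$, conditional on the values along the path to that node. Define
$$\widetilde P_e(v)=rB^{-(m+1)}\,\#\{\text{leaves with path }(v,e)\}.$$
Each path has law $\mu$, so $\mathbb E[\widetilde P_e\mid H]=P_e(\cdot\mid H)$.

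The *pool* for $V_i$ consists of its values in the tree, its named values, and one fixed unnamed value if there is any. For a distribution $\pi$ on coherent arrays with entries in the pools, let $\pi_e$ be the law of $v^e$. Choose $\pi^*$ to minimise
$$\mathbb E_\pi[q]+\Lambda\sum_{e\in\mathcal E}\|\pi_e-\widetilde P_e\|_1,\qquad\Lambda=8/\varepsilon,\tag{4}$$
and output an array drawn from $\pi^*$.

For constant $B$, this program depends only on the labels, the leaf values and the pattern of equalities among the pool entries. There are boundedly many possibilities, so the solutions can be stored in a constant-size table.

**Step 3: the program has a good solution.** We construct $\pi^\circ$ whose type has law $\widehat P(\tau\mid H)$ and for which
$$\mathbb E\sum_{e\in\mathcal E}\|\pi^\circ_e-\widetilde P_e\|_1\le\xi:=\frac{3r^2(m+1)|\mathcal T|}{\sqrt B}.\tag{5}$$
This construction is used only in the analysis and need not be efficient.

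Fix $H$ and set $V^e_{m+1}=e$. For a type $t$, a training intervention $e$, and a node $b$ at depth $i$ with path $v_{\le i}$, define
$$\rho_{t,e}(b)=B^{-i}\,\frac{\widehat P(\tau=t,\ V^e_{\le i}=v_{\le i}\mid H)}{\mu(v_{\le i})}.$$
Grounding gives $0\le\rho_{t,e}(b)\le rB^{-i}$. At the root, $\rho_{t,e}=\widehat P(t\mid H)$. At a leaf with path $(v,e')$,
$$\sum_t\rho_{t,e}(b)=rB^{-(m+1)}\mathbb 1\{e'=e\}.\tag{6}$$

Let $S_{t,e}(b)$ be the sum of $\rho_{t,e}$ over the children of $b$. Given the path to $b$, it is a sum of $B$ independent terms in $[0,rB^{-i-1}]$, and its mean is $\rho_{t,e}(b)$. Its standard deviation is therefore at most $rB^{-i}/\sqrt B$. Summing over internal nodes,
$$X_{t,e}:=\sum_{b\text{ internal}}|S_{t,e}(b)-\rho_{t,e}(b)|\qquad\text{satisfies}\qquad\mathbb E X_{t,e}\le\frac{r(m+1)}{\sqrt B}.\tag{7}$$

To define $\pi^\circ$, first draw $t\sim\widehat P(\tau\mid H)$. For each $e\in\mathcal E$, walk down from the root, moving from $b$ to a child $b'$ with probability $\rho_{t,e}(b')/S_{t,e}(b)$. Stop if $S_{t,e}(b)=0$.

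If $t^e_{\le i}=t^{e'}_{\le i}$, then (3) shows that $\rho_{t,e}=\rho_{t,e'}$ down to depth $i$. We can therefore couple the walks, making one draw for each distinct label prefix, so that these two share their first $i$ steps.

Now assign a value to each label prefix $t^e_{\le i}$, for $e\in\mathcal I$ and $i\le m$. If a training walk with that prefix reaches depth $i$, use the value of the node it reaches. This value has label $t^e_i$, because the node has positive weight. Otherwise use a fixed pool value with that label. Let $v_i^e$ be the value assigned to $t^e_{\le i}$.

The resulting array has type $t$, so it takes the imposed values. Suppose that $v^e_{<i}=v^{e'}_{<i}$ and that neither intervention sets $V_i$. Then $t^e_{<i}=t^{e'}_{<i}$. Since $t$ occurs in $\widehat{\mathcal M}$, property (3) gives $t^e_i=t^{e'}_i$, and hence $v_i^e=v_i^{e'}$. The array is therefore coherent.

Let $\omega_{t,e}(b)$ be the probability of drawing $t$ and visiting $b$ on walk $e$. Dropping subscripts, we have $\omega=\rho$ at the root and
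$$\sum_{b'\text{ child of }b}|\omega(b')-\rho(b')|\le|\omega(b)-S(b)|\le|\omega(b)-\rho(b)|+|\rho(b)-S(b)|.$$
Thus $\sum_{\rm leaves}|\omega-\rho|\le X_{t,e}$. Telescoping over the levels also gives $|\widehat P(t\mid H)-\sum_{\rm leaves}\rho|\le X_{t,e}$. The probability of drawing $t$ and stopping before a leaf is therefore at most $2X_{t,e}$. By (6),
$$\|\pi^\circ_e-\widetilde P_e\|_1\le3\sum_tX_{t,e},$$
and (7) proves (5).

Take $B$ to be a power of two large enough that $\xi\le\varepsilon^2/32$. Compare $\pi^*$ with $\pi^\circ$ in (4), and average over $H$ and the tree. Since $|q|\le1$,
$$\mathbb E\,\mathbb E_{\pi^*}[q]\le Q(\widehat{\mathcal M})+\Lambda\xi\le L_n+\frac\varepsilon2,\qquad\mathbb E\sum_e\|\pi^*_e-\widetilde P_e\|_1\le\frac2\Lambda+\xi\le\frac\varepsilon2.$$
Because $\widetilde P_e$ is unbiased given $H$, convexity shows that the resulting model is $\varepsilon/4$-grounded. It remains to generate the history and tree efficiently to within distance $\varepsilon/8$. This adds at most $\varepsilon/8$ to the grounding error and $\varepsilon/4$ to the belief, as required.

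**Step 4a: sampling the tree when (OWF) fails.** Let $x$ collect the coins of the probing policy, of the environment, and of the choice of $e$. For $i$ uniform in $\{0,\dots,m\}$, define
$$f(i,x)=(i,H(x),V_{\le i}(x)).$$
Apply Fact 2 to this one function. For infinitely many $n$, its inverter has error at most $(m+1)\eta$ at every $i$.

Generate $H$ with the environment's own mechanisms. To generate a child of a node at depth $i$, invert $f$ at that node's path and compute $V_{i+1}$ from the returned coins. In the ideal tree each path has the correct law. Replacing ideal draws one at a time therefore costs at most $(m+1)\eta$ per node. The number of nodes is constant, so a small constant $\eta$ suffices. This proves part 1.

**Step 4b: sampling the tree when $T=1$ and (DCR) fails.** For every efficient keyed function and every constant $\eta>0$, some efficient sampler is within $\eta$ of $\mathrm{Col}$ for all large $n$. Otherwise the least size of such a sampler would be superpolynomial along an infinite set, giving (DCR).

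Suppose an efficient sampler takes $A_1$ and outputs a pair $(X,R)$. Apply a collision sampler to the map from its coins to $X$, with key $A_1$. Running the original sampler on both coin strings gives $(X,R,R')$, where $R,R'$ are conditionally independent copies given $(A_1,X)$, up to error $\eta$.

If the original law was within $\gamma$ of a target law, the new law is within $3\gamma+\eta$ of the corresponding doubled target. The first copy contributes $\gamma$, and the two conditional laws of the second copy differ by at most $2\gamma$ on average.

Start by sampling $(O_1,V_1,\dots,V_{m+1})$ from the environment. For $i=m,m-1,\dots,0$, take $X=(O_1,V_{\le i})$, and let $R$ consist of $V_{i+1}$ and the subtree already built beneath it. Double $\log_2B$ times, each time treating the pair of copies as the new $R$. This yields $B$ conditionally independent subtrees, and at $i=0$ it yields $O_1$ with the whole tree.

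There are constantly many doublings. The final sampler is therefore efficient, and a small constant $\eta$ makes its error at most $\varepsilon/8$. It computes $O_1$ from $A_1$ and its own coins, so Step 1 turns it into a model. This proves part 2. $\square$

### B.6 Proof of Corollary 1

Under either assumption, take the problem of Thm. 1 with $q=Y_{\mathbf z,1}-Y_{\mathbf z,0}$. Its sharp bound is at most $-1+2/k+o(1)$, while every efficient $\delta$-grounded model has $Q\ge1-4ck\delta$. For a small constant $\delta$, the problem is therefore improvable on $\mathcal N$.

Conversely, suppose a problem is improvable with constant $\delta$, and apply Thm. 3 with $\varepsilon=\delta/2$. If (OWF) fails, part 1 contradicts improvability on $\mathbb N$. If $T=1$ and (DCR) fails, part 2 contradicts improvability on every infinite set. $\square$
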